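# A Dichotomy for Fairlet Decomposition with Median Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many fair clustering algorithms first partition the input into fairlets, the fair sets that cannot be split into smaller fair sets. Mettanant, Supeesun, and Fakcharoenphol approximate the minimum median cost of such a partition under three fairness constraints. We ask for which constraints approximation is needed at all, and we answer this for every composable constraint on color counts under which a single point is not fair. Call a fairlet *critical* if deleting any one of its points leaves a set that splits into fair pairs. If every fairlet is a pair or is critical, an optimal decomposition can be found in polynomial time. Otherwise, the problem is NP-hard to approximate within some constant greater than 1, even on the metrics that arise from correlation clustering. In particular, the ratio 4/3 for $\alpha=1/2$ becomes 1, and every other feasible $\alpha<1$ is hard.

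**Keywords:** Fairness, Fairlet Decomposition, Matching, Complexity Dichotomy

## 1. INTRODUCTION

In fair clustering, each point has a color, and every cluster must contain an acceptable mixture of colors. Chierichetti, Kumar, Lattanzi, and Vassilvitskii [2] proposed to meet this requirement in advance, by grouping the points into small fair sets that are never separated afterwards. This paper determines when that first step can be carried out optimally.

### 1.1 Fairlet decomposition with median cost

Ahmadian, Epasto, Kumar, and Mahdian [3] reduced fair correlation clustering to finding a fairlet decomposition of small median cost. Their reduction accepts any *composable* constraint, meaning that a disjoint union of fair sets is fair. The main example is $\alpha$-fairness, where no color exceeds an $\alpha$ fraction of a cluster.

Mettanant, Supeesun, and Fakcharoenphol [1] studied the median-cost problem itself. They obtained the ratio 4/3 for $\alpha=1/2$, the ratio 2 for $\alpha=1/C$ with $C$ colors, and the ratio $O(\min\{m,\log n\})$ for two colors in proportion $1:m$. Matchings appear in all three algorithms. This leads to our question: *for which constraints is the problem no harder than matching?*

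### 1.2 Overview of our contribution

We assume throughout that a single point is not fair, as is the case for every constraint in [1]. We call a constraint *pair-critical* if each of its fairlets is a pair or is critical.

- For every pair-critical constraint, we find an optimal decomposition in polynomial time (Theorem 1).
- For every other constraint, the problem has no polynomial-time approximation scheme unless P = NP (Theorem 2).
- Consequently, $\alpha=1/2$ is the only tractable value of $\alpha$. Forbidding majorities remains tractable for two protected attributes at once and is hard for three. In general, the tractable constraints are exactly the jump systems (Section 5).

Our algorithm runs Edmonds' weighted matching algorithm, but stops the growth of a blossom when its dual value reaches the cost of decomposing that blossom alone. Computing this cost looks as hard as the original problem. The key step shows that one critical fairlet always suffices inside a blossom. For hardness, we extract a gadget from a smallest fairlet that is neither a pair nor critical.

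### 1.3 Related works

Chierichetti *et al.* [2] proved NP-hardness of fairlet decomposition for two colors with balance $1/t$, for each integer $t\ge3$. We know of no earlier classification of constraints.

The closest work is in matching theory. Cornuéjols, Hartvigsen, and Pulleyblank [4] and Hell and Kirkpatrick [5] solved the unweighted problem of packing edges and prescribed factor-critical subgraphs. The idea of covering a blossom with a single such subgraph comes from this work, and Lemma 5 is a weighted counterpart. Loebl and Poljak [6] proved a dichotomy for unweighted packing by edges and copies of one fixed graph. Feder [7] derived hardness from failures of the delta-matroid exchange axiom, and our gadget is such a failure.

With weights, Pap [8] treated partitions into edges and prescribed odd cycles, where a cycle is priced by its edges. His method also extends Edmonds' primal-dual algorithm. Anshelevich and Karagiozova [9] solved *simplex matching*, a partition problem with pairs and triples in which each triple costs at least half the sum of its three pairs. Blocki and Williams [10] applied it to 2-anonymity. Median costs satisfy the simplex condition, so the cases of Theorem 1 with fairlets of size at most three, including $\alpha=1/2$, can also be deduced from [9]. This connection is not made in [1, 3].

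Weighted general factors were treated by Dudycz and Paluch [11] and Kobayashi [12]; see also [13]. There, each vertex constrains a single count. Our constraints couple many counts, and a critical fairlet may have the shape of any factor-critical graph.

## 2. DEFINITIONS AND FRAMEWORK

### 2.1 Constraints and the median cost problem

Each vertex has a color in $\{1,\dots,C\}$. The *profile* $\chi(P)\in\mathbb N^C$ of a set $P$ lists its color counts. A *constraint* is a set $\mathcal F\subseteq\mathbb N^C$ that contains $0$, is closed under addition, and contains no unit vector. A set is *fair* if its profile is in $\mathcal F$. A *fairlet* is a nonempty fair set that is not a disjoint union of two nonempty fair sets.

An instance is a fair set $V$ of $n$ vertices in a metric space $(M,d)$. The goal is to partition $V$ into fairlets $P$ so as to minimize the sum of
$$\mathrm{MCOST}(P)=\min_{\mu\in M}\sum_{v\in P}d(\mu,v).$$
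We write $\mu_P$ for a minimizer. We assume that it can be computed efficiently, as it can when $M$ is given explicitly or is a cube with the $\ell_1$ distance. For $A\subseteq V$, let $\mathrm{opt}(A)$ be the minimum cost of a fairlet decomposition of $A$, or $\infty$ if there is none.

A correlation clustering instance labels each pair of vertices positive or negative. As in [1, 3], it defines a median-cost instance in $[0,1]^V$ with the $\ell_1$ distance. Vertex $v$ is placed at $\phi(v)$, the indicator vector of $v$ and its positive neighbors.

The *pair graph* $H$ has an edge $uv$ of cost $d(u,v)=\mathrm{MCOST}(\{u,v\})$ for every fair pair. A graph is *factor-critical* if deleting any vertex leaves a graph with a perfect matching. Such a graph is connected and has odd order. Thus a fairlet $F$ is critical exactly when $H[F]$ is factor-critical. This depends only on $\chi(F)$, so being pair-critical is a property of $\mathcal F$ alone.

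### 2.2 Edmonds' algorithm

We recall the standard material that we need [14]. Let $J$ be a multigraph with real edge costs. Let $W(N)$ be the cost of an edge set $N$, and let $\mathrm{pm}_J(A)$ be the minimum cost of a perfect matching of $J[A]$, or $\infty$ if there is none. We omit the subscript when $J=H$.

A *dual* consists of a laminar family $\Omega$ of odd vertex sets, including all singletons, and real numbers $y_T$ for $T\in\Omega$. We require $y_T\ge0$ when $|T|\ge3$, and
$$\sum_{T\in\Omega:\ |T\cap e|=1}y_T\le W(e)\quad\text{for every edge }e.$$
An edge is *tight* if equality holds. For any vertex set $A$, put
$$y[A]=\sum_{T\in\Omega,\ T\subseteq A}y_T.$$
The *children* of $S\in\Omega$ are the maximal members properly contained in $S$. In a *blossom dual*, the children of each non-singleton member form an odd cycle in which consecutive children are joined by tight edges.

Edmonds' algorithm maintains a blossom dual, whose maximal members we call *nodes*, and a matching of nodes by tight edges. Initially, the nodes are singletons with value half the smallest edge cost, and the matching is empty. A phase grows an alternating tree from an unmatched node. Nodes at even depth are *outer*, and nodes at odd depth are *inner*. There is one more outer node than inner. The phase repeats the first applicable step below.

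- **Augment.** If a tight edge joins an outer node to an unmatched node outside the tree, augment the matching and end the phase.
- **Grow.** If a tight edge joins an outer node to a matched node outside the tree, add that node and its partner.
- **Shrink.** If a tight edge joins two outer nodes, add the union $S$ of the nodes on the resulting odd cycle to $\Omega$, as an outer node with $y_S=0$.
- **Expand.** If a non-singleton inner node has value $0$, delete it from $\Omega$. Route the tree along the even side of its cycle, and match the other children along the cycle.
- **Adjust.** Add $\theta$ to the values of outer nodes and subtract it from those of inner nodes, for the largest $\theta$ that leaves a dual. Stop if $\theta$ is unbounded.

A phase has $O(n)$ steps. Indeed, vertices in outer nodes stay in outer nodes, a set shrunk during the phase is not expanded during it, and a finite Adjust enables another step.

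**Lemma 1:**

(a) *Every dual satisfies $y[A]\le\mathrm{pm}_J(A)$ for all $A$.*

(b) *A blossom dual satisfies $\mathrm{pm}_J(S-v)=y[S-v]$ for all $v\in S\in\Omega$.*

(c) *If $J$ is factor-critical, it has a blossom dual in which its whole vertex set is a member.*

*Proof:* (a) Deleting the members not contained in $A$ leaves a dual of $J[A]$. A perfect matching of $A$ leaves each remaining member at least once and each singleton exactly once. Sum the edge inequalities.

(b) Use induction on $|S|$. Pair up the children not containing $v$ along the cycle. A tight edge $uu'$ between children $T$ and $T'$ costs
$$y[T]-y[T-u]+y[T']-y[T'-u'].$$
Together with optimal matchings of $T-u$ and $T'-u'$, it covers $T\cup T'$ at cost $y[T]+y[T']$. Applying induction also to the child containing $v$ gives a matching of cost $y[S-v]$. It is optimal by (a).

(c) Since $J$ has no perfect matching, the algorithm stops with $\theta$ unbounded. Then all inner nodes are singletons, forming a set $A$, and every edge leaving an outer node ends in $A$. If $a\in A$, a perfect matching of $J-a$ would have to match $|A|+1$ disjoint odd sets into $A-a$. Hence $A$ is empty. By connectivity, the root is the whole vertex set. ■

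## 3. AN EXACT ALGORITHM FOR PAIR-CRITICAL CONSTRAINTS

In this section, every fairlet is a pair or is critical. For a critical fairlet $F$ and $r\in F$, the triangle inequality shows that every perfect matching $N$ of $H[F-r]$ satisfies
$$W(N)+d(\mu_F,r)\le\mathrm{MCOST}(F).\tag{1}$$

### 3.1 Duals as lower bounds

**Lemma 2:** *Let $F$ be a critical fairlet, and take a dual of a multigraph containing $H[F]$. Some $r\in F$ satisfies*
$$\sum_{T\in\Omega:\ r\in T,\ F\not\subseteq T}y_T\le d(\mu_F,r).$$

*Proof:* Among the members not containing $F$, the maximal ones partition the vertices, and at least two of them meet $F$. Since $H[F]$ is connected, it has an edge $ab$ joining two of them. The displayed sums for $a$ and $b$ together range over exactly the members that $ab$ leaves. Their total is therefore at most $d(a,b)\le d(\mu_F,a)+d(\mu_F,b)$, so one of $a,b$ works. ■

The next lemma reduces a lower bound for an arbitrary set to lower bounds for members of $\Omega$.

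**Lemma 3:** *Take a dual of $H$ and a set $A\subseteq V$. If $y[T]\le\mathrm{opt}(T)$ for every member $T\subseteq A$, then $y[A]\le\mathrm{opt}(A)$.*

*Proof:* Delete the members not contained in $A$, and let $\mathcal P$ be a decomposition of $A$. For each critical $F\in\mathcal P$, choose a *root* $r_F$ by Lemma 2 and a perfect matching of $H[F-r_F]$. Let $N$ consist of these matchings and the pairs of $\mathcal P$. It covers exactly the vertices of $A$ that are not roots.

Call a member $T$ *sealed* if no edge of $N$ leaves $T$, and $r_F\in T$ implies $F\subseteq T$. Let $T_1,\dots,T_l$ be the maximal sealed members. Each $T_j$ has a decomposition consisting of the critical fairlets rooted in it and the edges of $N$ on its other vertices.

Call the edges of $N$ and the roots outside $\bigcup_jT_j$ *remaining*. Let $R$ be their total cost, where a root $r_F$ costs $d(\mu_F,r_F)$. By (1),
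$$\mathrm{MCOST}(\mathcal P)\ge\sum_j\mathrm{opt}(T_j)+R\ge\sum_jy[T_j]+R.$$

Let $k_T$ count the remaining edges that leave $T$, plus the remaining roots $r_F\in T$ with $F\not\subseteq T$. The edge inequalities and Lemma 2 give $R\ge\sum_Tk_Ty_T$.

If $T$ lies in some $T_j$, then $k_T=0$. Otherwise, $T$ is not sealed, and every $T_j$ is inside $T$ or disjoint from it. An edge or root witnessing that $T$ is not sealed must therefore be remaining. Thus $k_T\ge1$, with equality for singletons. Since the other values are nonnegative, $R\ge y[A]-\sum_jy[T_j]$. ■

### 3.2 One critical fairlet suffices in a blossom

For $S\subseteq V$, define
$$g(S)=\min\{\mathrm{MCOST}(F)+\mathrm{pm}(S\setminus F):F\subseteq S\text{ is a critical fairlet}\},$$
where an empty minimum is $\infty$. Clearly $\mathrm{opt}(S)\le g(S)$. To obtain the reverse inequality for blossoms, we need an averaging bound inside one fairlet.

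**Lemma 4:** *Let $F$ be a critical fairlet. Obtain $J$ from $H[F]$ by adding a matching $L$ of new edges with arbitrary real costs. Let $U$ be the set of vertices of $F$ missed by $L$. Then*
$$\sum_{u\in U}\bigl(\mathrm{pm}_J(F-u)-\mathrm{MCOST}(F)\bigr)\le W(L)-\mathrm{MCOST}(F).$$

*Proof:* By Lemma 1(c), $J$ has a blossom dual with $F\in\Omega$. No edge leaves $F$, so we may set $y_F=0$. Put $Y(u)=\sum_{T\ni u}y_T$. Lemma 1(b) gives $\mathrm{pm}_J(F-u)=y[F]-Y(u)$.

Choose $r$ by Lemma 2. Using (1),
$$y[F]=\mathrm{pm}_J(F-r)+Y(r)\le\mathrm{MCOST}(F).$$
By Lemma 1(a) and nonnegativity on non-singletons,
$$W(L)\ge y[F\setminus U]\ge y[F]-\sum_{u\in U}Y(u).$$
Since $|F|$ is odd, $|U|\ge1$. Hence
$$\sum_{u\in U}\mathrm{pm}_J(F-u)\le(|U|-1)\,y[F]+W(L)\le(|U|-1)\,\mathrm{MCOST}(F)+W(L).\qquad\blacksquare$$

**Lemma 5:** *Let $S$ be an odd set with $\mathrm{opt}(S-v)=\mathrm{pm}(S-v)<\infty$ for every $v\in S$. Then $\mathrm{opt}(S)=g(S)$.*

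*Proof:* We may assume $\mathrm{opt}(S)<\infty$. Take an optimal decomposition $\mathcal P$ with the fewest critical fairlets $F_1,\dots,F_k$. The number $k$ is odd. Suppose that $k\ge3$.

Fix $v\in F_1$. Let $N$ be an optimal perfect matching of $S-v$, and let $Q$ be the set of pairs of $\mathcal P$. As a multigraph, $N\cup Q$ consists of disjoint alternating cycles and paths. The paths begin and end with edges of $N$, and their ends are exactly the vertices of $\bigcup_iF_i-v$. For each path or cycle $\pi$, let $\Delta(\pi)$ be the cost of its $N$-edges minus the cost of its $Q$-edges. Cycles have $\Delta\ge0$ because $\mathcal P$ is optimal. Therefore
$$\sum_{\text{paths }\pi}\Delta(\pi)\le W(N)-W(Q).\tag{2}$$

A path is *internal* if its ends lie in the same $F_i$, and *crossing* otherwise. Represent each internal path $\pi$ of $F_i$ by a new edge of cost $\Delta(\pi)$ between its ends. These edges form a matching $L_i$. Define $J_i$ and $U_i$ as in Lemma 4. Then $\bigcup_iU_i$ consists of $v$ and the ends of the crossing paths. Since $U_2\ne\emptyset$, a crossing path exists.

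For $u\in U_i$, we *dissolve $F_i$ at $u$* as follows. Remove $F_i$ and take an optimal perfect matching of $J_i-u$. Use its original edges as pairs. For each of its new edges, replace the $Q$-edges by the $N$-edges along the corresponding path. This uncovers only $u$ and changes the cost by
$$h(u)=\mathrm{pm}_{J_i}(F_i-u)-\mathrm{MCOST}(F_i).$$
Dissolving $F_1$ at $v$ gives a decomposition of $S-v$, so
$$\mathrm{MCOST}(\mathcal P)+h(v)\ge W(N).\tag{3}$$

Now take a crossing path $\pi$ with ends $u,u'$. Dissolve their fairlets at $u$ and $u'$, and switch to the $N$-edges along $\pi$. The result is a decomposition of $S$ with $k-2$ critical fairlets. By the choice of $\mathcal P$, the cost change $h(u)+h(u')+\Delta(\pi)$ is positive. Summing over the crossing paths, and using Lemma 4, (2), and (3) in turn, we get
$$\begin{aligned}
0&<\sum_i\sum_{u\in U_i}h(u)-h(v)+\sum_{\text{crossing }\pi}\Delta(\pi)\\
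&\le\sum_{\text{paths }\pi}\Delta(\pi)-\sum_i\mathrm{MCOST}(F_i)-h(v)\\
&\le W(N)-\mathrm{MCOST}(\mathcal P)-h(v)\le0.
\end{aligned}$$
This contradiction shows that $k=1$. ■

Call a blossom dual of $H$ *admissible* if $y[S]\le g(S)$ for every $S\in\Omega$.

**Lemma 6:** *An admissible dual satisfies $y[A]\le\mathrm{opt}(A)$ for every $A\subseteq V$.*

*Proof:* By Lemma 3, it suffices to treat members $S\in\Omega$. We use induction on $|S|$. Singletons have $\mathrm{opt}(S)=\infty$. For a larger member $S$ and any $v\in S$, induction and Lemmas 3 and 1(b) give
$$\mathrm{opt}(S-v)\ge y[S-v]=\mathrm{pm}(S-v)\ge\mathrm{opt}(S-v).$$
Lemma 5 now gives $\mathrm{opt}(S)=g(S)\ge y[S]$. ■

### 3.3 The algorithm

We run Edmonds' algorithm on $H$ with three changes.

1. An unmatched node may be marked *closed*. Phases start only from unmatched nodes that are not closed. Augment may end at a closed node, which then becomes matched and loses its mark.
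2. A new step, **Close**, has first priority. If an outer node $S$ has $y[S]=g(S)$, switch the matching along the tree path from the root to $S$, mark $S$ closed, and end the phase.
3. Adjust also requires $\theta\le g(S)-y[S]$ for every outer node $S$.

The algorithm finishes when every node is matched or closed.

**Theorem 1:** *Suppose that every fairlet in $V$ is a pair or is critical, and that $K$ of them are critical. Given these fairlets and their costs, an optimal decomposition can be found with $O((K+1)n^5)$ arithmetic operations. For every fixed pair-critical constraint, the problem is solvable in polynomial time.*

*Proof:* The initial dual is admissible, since $g=\infty$ on singletons. Adjust preserves admissibility by the third change, and Expand changes no value $y[A]$. When Shrink adds $S$ with $y_S=0$, Lemma 6 applied to the preceding dual gives $y[S]\le\mathrm{opt}(S)\le g(S)$. So the dual is always admissible.

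Adjust increases $y[V]$ by $\theta$. Since $V$ is fair, Lemma 6 shows that $\theta$ is finite. A phase still has $O(n)$ steps, and it reduces the number of nodes that are neither matched nor closed. Thus there are at most $n$ phases.

A node never enters the tree while it is closed, so it keeps $y[S]=g(S)$. At the end, cover each closed node by a decomposition attaining $g(S)$. Cover each matched pair of nodes $T,T'$ by pairs of total cost $y[T]+y[T']$, as in the proof of Lemma 1(b). The total cost is $y[V]$, which is optimal by Lemma 6.

There are $O(n^2)$ steps, each taking $O(n^3)$ operations. In addition, each Shrink computes $g(S)$ by solving at most $K$ matching problems, in $O(n^3)$ operations each. Every $\theta$ is a signed sum of $O(n)$ existing numbers, or half of one, so bit lengths stay polynomial.

It remains to show that a fixed pair-critical constraint has only finitely many fairlet profiles, so that the fairlets in $V$ can be listed in polynomial time. Write each critical profile as $e_i+\sum_p\lambda_p\,p$, where $e_i$ is a unit vector, $p$ ranges over the profiles of fair pairs, and $\lambda_p\in\mathbb N$. If there were infinitely many, Dickson's lemma would give two distinct ones with the same $i$ and with $\lambda\le\lambda'$ coordinatewise. The larger would split into the smaller and some pairs, so it would not be a fairlet. ■

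The proof uses the metric only through $\mathrm{MCOST}(\{a,b\})\le d(\mu,a)+d(\mu,b)$. If edges are priced by MCOST, this holds for any cost of assigning vertices to centers. Theorem 1 therefore also covers squared distances.

## 4. HARDNESS FOR ALL OTHER CONSTRAINTS

Fix a constraint that is not pair-critical. Let $F$ be a smallest fairlet that is neither a pair nor critical, and let $f=|F|\ge3$.

### 4.1 A gadget inside the fairlet

**Lemma 7:** *There are a fair set $X\subset F$, possibly empty, with $|F\setminus X|\ge3$, and a vertex $s\in F\setminus X$, such that one of the following holds.*

(I) *The only fair set $Y$ with $X+s\subseteq Y\subseteq F$ is $F$.*

(II) *The only fair set $Y$ with $X\subseteq Y\subseteq F-s$ is $X$.*

*Proof:* By minimality, every fair proper subset of $F$ splits into pairs and critical fairlets. All these parts are connected in $H[F]$.

Suppose first that $H[F]$ is disconnected. Since $F$ is a fairlet, some component $Z$ is unfair. If there is an isolated vertex, choose it as $Z$. In either case, $|F\setminus Z|\ge2$. Let $X$ be a maximal fair subset of $Z$, and let $s\in Z\setminus X$. For every fair $Y\subsetneq F$, the set $Y\cap Z$ is a union of parts of $Y$ and hence is fair. Maximality of $X$ gives (I).

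Now suppose that $H[F]$ is connected. The Gallai–Edmonds theorem [15] gives a set $A\subseteq F$ such that the even components of $H[F]-A$ have perfect matchings, the odd components are factor-critical, and $A$ can be matched into distinct odd components. The graph $H[F]$ has no perfect matching and is not factor-critical, so $A\ne\emptyset$.

Consider the bipartite adjacency graph between $A$ and the odd components. Suppose that it has a matching covering all unfair odd components. By the Mendelsohn–Dulmage theorem [15], some matching covers both these components and $A$. Then $A$, the matched components, and the even components can together be partitioned into fair pairs. The remaining components are fair. This splits $F$, a contradiction.

By Hall's theorem, some family $\mathcal Z$ of unfair odd components therefore has a neighbor set $A'\subseteq A$ with $|A'|<|\mathcal Z|$. Connectivity gives $A'\ne\emptyset$. Choose $s\in A'$, and let $X$ be a maximal fair subset of $F-s$. Then (II) holds.

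To bound $|F\setminus X|$, split $X$ into pairs and critical fairlets. From each critical fairlet meeting $A'$, discard one vertex of $A'$ and split the rest into pairs. The resulting parts cover $X\setminus A'$, and those meeting $A'$ are pairs.

Suppose that $Z\in\mathcal Z$ lies in $X$. Since $Z$ is unfair, some part meets $Z$ without being contained in it. That part is connected, so it is a pair joining $Z$ to $A'-s$. Thus at most $|A'|-1\le|\mathcal Z|-2$ members of $\mathcal Z$ lie in $X$. Hence $X$ misses $s$ and at least two other vertices. ■

### 4.2 The reduction

We use the following theorem of Petrank [16]. There are constants $\delta_0>0$ and $D\ge2$ for which the following is NP-hard. Given a 3-dimensional matching instance with $q_0$ elements in each class, each lying in at most $D$ triples, decide whether it has a perfect matching or every matching has size at most $(1-\delta_0)q_0$.

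A *cycle of length $\ell$* in a hypergraph is a cyclic sequence of $\ell$ distinct elements and $\ell$ distinct hyperedges, alternating, in which consecutive terms are incident. We remove short cycles by a standard local replacement, in the style of [17].

**Lemma 8:** *For each $k\ge3$, there is $\delta>0$ for which the following is NP-hard. The input is a $k$-partite $k$-uniform hypergraph with $q$ elements per class, at least $q$ hyperedges, degrees at most $D$, and no cycle of length 2 or 3. Decide whether it has a perfect matching or every matching has size at most $(1-\delta)q$.*

*Proof:* Start from Petrank's instance with $p$ triples. We may assume $q_0\le p\le Dq_0$. Duplicate the third coordinate until there are $k$ classes, indexed modulo $k$.

For each hyperedge $(t_0,\dots,t_{k-1})$, create new elements $z_{ij}$ for $0\le i<k$ and $1\le j<k$, with $z_{ij}$ in class $i+j$. Replace the hyperedge by a gadget with $k$ *rows* $\{t_i,z_{i1},\dots,z_{i,k-1}\}$ and $k-1$ *columns* $\{z_{0j},\dots,z_{k-1,j}\}$. Each class now has $q=q_0+(k-1)p\le kDq_0$ elements, and there are $(2k-1)p\ge q$ hyperedges.

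Given an original perfect matching, take the rows of its gadgets and the columns of all others. This is a perfect matching. Conversely, every row meets every column of its gadget, so a matching uses at most $k-1$ hyperedges of a gadget unless it uses all the rows. The gadgets in which it uses all the rows come from disjoint triples. In the negative case, its size is thus at most $q-\delta_0q_0$, and we take $\delta=\delta_0/(kD)$.

In a cycle of length 2 or 3, any two elements share a hyperedge, so at most one element is original. All hyperedges of the cycle then lie in one gadget. Within a gadget, intersections occur only between a row and a column, and in a single element. So no such cycle exists. ■

Apply Lemma 8 with $k=|F\setminus X|$, and identify the classes with the vertices of $F\setminus X$. Give each element the color of its class. For every hyperedge $e$, add a private copy $X_e$ of $X$. The *block* $B_e=e\cup X_e$ is then a copy of $F$. Let $V_0$ be the set of all these vertices, so $|V_0|\le fDq$. Add one-vertex blocks, with repetition, until each vertex lies in exactly $D$ blocks. The blocks still have no cycle of length 2 or 3.

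Put $\lambda=1+f(D-1)$. For every block $B$, add a new copy $Q_B$ of $F$ and a set $R_B$ consisting of $\lambda+1$ new copies of $F$. Make all pairs inside $Q_B\cup R_B$ positive, as well as all pairs between $Q_B$ and $B$. All other pairs are negative. We use the embedding $\phi$ of this graph.

The whole vertex set is fair. Indeed, there are at least $q$ hyperedges, so its profile is a sum of copies of $\chi(F)$ and $\chi(X)$.

**Lemma 9:** *Let $|P|\ge2$. If $P$ lies in a block, then $\mathrm{MCOST}(P)=\lambda|P|$. Otherwise, $\mathrm{MCOST}(P)\ge(\lambda+1)|P\cap V_0|$.*

*Proof:* First let $P\subseteq V_0$. The median can be chosen coordinatewise. Each coordinate indexed by $P$ contributes 1, each coordinate in $Q_B$ contributes $\min(|P\cap B|,|P\setminus B|)$, and the others contribute 0. Call $B$ *heavy* if it contains more than half of $P$. Then
$$\mathrm{MCOST}(P)=|P|+f\,(D|P|-\sigma),\qquad\sigma=\sum_{B\text{ heavy}}(2|P\cap B|-|P|).$$

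If $P$ lies in a block, that block is the only heavy one, because two blocks share at most one vertex. Thus $\sigma=|P|$, as required. Otherwise, it suffices to prove $\sigma\le(1-1/f)|P|$. This is clear if no block is heavy. If only $B$ is heavy, it follows from
$$|P\cap B|\le\min(f,|P|-1)\le\frac{f}{f+1}|P|.$$

Suppose that $j\ge2$ blocks are heavy. Then $|P|\ge3$, and any two of these blocks share exactly one vertex, which is in $P$. As there is no cycle of length 3, they all share the same vertex. Hence
$$\sigma\le2(|P|+j-1)-j|P|=2-(j-2)(|P|-2)\le2\le(1-1/f)|P|.$$

Finally, let $P\not\subseteq V_0$. If $|P\cap V_0|>f$, apply the bound just proved to $P\cap V_0$. If $1\le|P\cap V_0|\le f$, then $P$ contains a vertex of $V_0$ and a vertex of some $Q_B\cup R_B$. Their distance is at least $|R_B|=(\lambda+1)f$, which suffices. The case $P\cap V_0=\emptyset$ is trivial. ■

**Theorem 2:** *For every constraint that is not pair-critical, there is $\varepsilon>0$ such that approximating the minimum median cost within $1+\varepsilon$ is NP-hard. This holds even for correlation clustering instances whose positive edges form a graph of bounded degree.*

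*Proof:* The graph constructed above has bounded positive degree. Suppose that the hypergraph has a perfect matching. Take $B_e$ for each matched hyperedge, $X_e$ for each other hyperedge, and all sets $Q_B$ and $R_B$. Split these fair sets into fairlets. Since $\phi$ is constant on each $Q_B$ and each $R_B$, Lemma 9 gives total cost $\lambda|V_0|$.

Conversely, take any decomposition. Call a vertex of $V_0$ *stray* if its fairlet lies in no block, and let $b$ be the number of stray vertices. By Lemma 9, the cost is at least $\lambda|V_0|+b$.

Let $Y_e$ be the union of the fairlets contained in $B_e$. These sets are fair and pairwise disjoint. Call $e$ *damaged* if $X_e$ contains a stray vertex. At most $b$ hyperedges are damaged, and all others satisfy $X_e\subseteq Y_e$. Call $e$ *full* if $Y_e=B_e$. The full hyperedges form a matching. We claim that its size $j$ is at least $q-(k+1)b$.

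In case (I) of Lemma 7, at least $q-2b$ elements of class $s$ lie in $Y_e$ for an undamaged $e$. These hyperedges are distinct and full, which proves the claim.

In case (II), let $E'$ be the set of hyperedges $e$ for which $Y_e$ contains an element of class $s$. Then $|E'|\le q$, and every undamaged $e\notin E'$ has $Y_e=X_e$. So the sets $Y_e$ with $e\in E'$ contain at least $kq-b-kb$ hypergraph elements. They contain at most $(k-1)q+j$, and the claim follows.

In the negative case of Lemma 8, we obtain $b\ge\delta q/(k+1)$. Since $|V_0|\le fDq$, any positive $\varepsilon<\delta/((k+1)\lambda fD)$ proves the theorem. ■

## 5. APPLICATIONS TO FAIRNESS CONSTRAINTS

We call a constraint *hard* if the conclusion of Theorem 2 holds for it. We begin with the constraints studied in [1].

**Corollary 1:** *For $\alpha=1/2$, an optimal decomposition can be found in polynomial time, even when the number of colors is part of the input. For fixed $C\ge2$, every other $\alpha\in[1/C,1)$ is hard. Every fixed exact proportion among two or more colors is hard, except $1:1$.*

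*Proof:* For $\alpha=1/2$, the fairlets are the pairs and triples of distinct colors [3]. Such triples are critical, so Theorem 1 applies with $K\le n^3$.

For $1/C\le\alpha<1/2$, nonempty fair sets exist but no pair is fair. Hence no fairlet is a pair or is critical.

For $1/2<\alpha<1$, every fair pair has two different colors. Neither a pair nor a critical fairlet can then have a strict majority color, and so neither can a disjoint union of them. However, $t+1$ vertices of one color and $t$ of another form a fair set for large $t$.

An exact proportion has a single fairlet profile. Unless the proportion is $1:1$, that profile has size at least three, and no pair is fair. ■

Next, suppose that each vertex has several protected attributes, so that its color is a tuple of values. Require that no value of any attribute be held by more than half of a cluster.

**Corollary 2:** *With two attributes, this problem is solvable in polynomial time for any number of values. With three binary attributes, it is hard.*

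*Proof:* For two attributes, view a nonempty fair set $P$ as the edge set of a bipartite multigraph on the values. Its degrees are at most $t=\lfloor|P|/2\rfloor$. By König's edge-coloring theorem [15], it splits into $t$ matchings. If two of their sizes differ by at least two, switching along an alternating path brings them closer. We may therefore assume that every size is 2 or 3. Within a matching, any two members differ in both attributes. Hence every fairlet is a pair or a critical triple.

For three attributes, $\{000,011,101,110\}$ is fair and contains no fair pair. ■

Tractable constraints are not limited to triples. For any factor-critical graph on $C\ge3$ colors, the profiles of its edges and the all-ones vector generate a pair-critical constraint with a fairlet of size $C$.

The dividing line also has a description that does not mention fairlets. A set $\mathcal J\subseteq\mathbb Z^C$ is a *jump system* [18] if, for all $x,x'\in\mathcal J$, every unit step from $x$ toward $x'$ either lands in $\mathcal J$ or can be followed by a second unit step toward $x'$ that does.

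**Corollary 3:** *A constraint is pair-critical if and only if it is a jump system. Thus, unless P = NP, the median-cost problem is solvable in polynomial time exactly for the constraints that are jump systems.*

*Proof:* Suppose that the constraint is not pair-critical. In case (I) of Lemma 7, the axiom fails for the step from $\chi(X)$ toward $\chi(F)$ that adds $s$. In case (II), it fails for the step from $\chi(F)$ toward $\chi(X)$ that removes $s$.

Conversely, suppose that it is pair-critical. For a fairlet $F$, let $\mathcal D_F$ consist of $F$ and its subsets that split into fair pairs. We check that their indicator vectors form a jump system. Between two matchable sets, the axiom follows by switching along an alternating path. If $F$ is critical, every step away from $F$ lands in $\mathcal D_F$. A step from $Y$ toward $F$ that adds $v$ either reaches $F$, or is also a step toward a matchable set $F-u\supseteq Y+v$.

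Jump systems are preserved by summing groups of coordinates [19] and by Minkowski sums [18]. Hence every finite sum of sets $\chi(\mathcal D_F)$ is a jump system contained in $\mathcal F$. Any two vectors of $\mathcal F$ lie in a common such sum, so $\mathcal F$ is a jump system. ■

## 6. CONCLUSIONS

We classified the median-cost problem for all composable constraints on color counts under which no single vertex is fair. Of the three settings in [1], the case $\alpha=1/2$ needs no approximation. The other two admit no approximation scheme unless P = NP, once $C\ge3$ or $m\ge2$.

The assumption on single vertices cannot simply be dropped. Suppose that the fairlets are one red vertex, two blue vertices, and one blue with two red vertices. The last is not critical, yet the problem is easy. Give each blue vertex a penalty equal to the cost of its cheapest triple, and compute an optimal matching of blue vertices with these penalties. Its value is a lower bound on the optimum. If two chosen triples share a red vertex, pair their blue vertices instead, which costs no more by the triangle inequality. We leave open the classification of constraints that allow fair single vertices.
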